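# Blind Extraction with an Unknown Blending Schedule: Exact Identifiability and Bounds on Interference-to-Signal Ratio in a Stationary Gaussian Background

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CvxCSV model of blind source extraction, the mixing vector is a convex combination of two anchor vectors with known weights. We let the weights be unknown and change at every sample. We also allow up to $d$ linearly independent anchors for $d$ sensors, and we impose no distribution on the source. The data are complex, and the background is stationary circular Gaussian with an unknown covariance of rank $d-1$.

We prove that the time-averaged distribution of the data determines the separating vector except in exactly two cases: a circular Gaussian source at rest, and a conditionally circular Gaussian source moving on a line with one explicit form of power profile. Given the dimension of the motion, we construct an estimator with mean truncated interference-to-signal ratio (ISR) $O(N^{-1})$ for every moving source outside a slightly larger explicit family. At rest, where the published Cramér-Rao-induced bound is evaluated, this order is impossible. With two anchors and a regular circular source whose time-averaged distribution is non-Gaussian, the local minimax ISR has order exactly $N^{-1/2}$.

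## 1. Introduction

Blind extraction recovers a source of interest (SOI) from a mixture by means of some property that sets it apart from the background. The usual properties are non-Gaussianity, non-circularity and non-stationarity. For a moving SOI, the Constant Separating Vector (CSV) model uses one beamformer together with a mixing vector that changes between blocks [2]. Its Cramér-Rao-induced bounds (CRIB) are given in [3] and, for sources that are non-stationary within blocks, in [4].

Čmejla, Koldovský, Kautský and Adali [1] introduced CvxCSV, in which $a_t=\lambda_ta_1+(1-\lambda_t)a_T$. Linearly varying mixing matrices had been studied by Yeredor [5]. The CRIB in [1] is proportional to $N^{-1}$, and it can be finite for a non-stationary circular Gaussian SOI. It treats the schedule $\lambda_t$ as known, although a blind receiver rarely knows how a source advances along its path.

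This paper determines what remains of these conclusions when the schedule is unknown and the background is stationary Gaussian.

- **Identifiability extends much further.** Neither blocks, nor a schedule, nor a source model is needed. Theorem 1 lists all exceptions. With linearly independent anchors, there are none unless the trajectory lies on a line.
- **The order $N^{-1}$ survives for a moving source**, outside one explicit family (Theorem 2). The estimator needs only the dimension of the motion, even though every sample brings new unknowns.
- **The order $N^{-1}$ is lost at rest.** For regular circular sources, including the non-stationary Gaussian example of [1], no estimator improves on $N^{-1/2}$ in the local minimax sense (Theorem 3). With two anchors, the same estimator attains this order at every identifiable resting source.

The static case of Theorem 1 and the first step of our estimator belong to non-Gaussian component analysis [6]. Removing incidental parameters by unbiased estimating equations is classical [7], and our criterion is a Stein discrepancy [8]. A symmetry view of identifiability in static mixtures appears in [9], and slow rates under singular information are studied in [10]. Deconvolution with unknown noise [11] is related, but it needs a known splitting of the noise into independent parts and signal tails lighter than Gaussian. The new step here is to determine the symmetries that blending creates in the data distribution and to recover the beamformer from them.

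## 2. Model

### 2.1. Determined mixture with unknown blending weights

We observe
$$x(n)=a(n)s(n)+y(n)\in\mathbb C^d,\qquad n=1,\dots,N,\quad d\ge2,\tag{1}$$
under three assumptions.

- **(A1)** The $y(n)$ are i.i.d. $\mathcal{CN}(0,C)$, where $C$ has rank $d-1$ and $Cw=0$.
- **(A2)** Each $a(n)$ is a convex combination of at most $d$ fixed anchors $a_j$. The anchors are linearly independent over $\mathbb C$ and satisfy $w^Ha_j=1$.
- **(A3)** The pairs $(s(n),a(n))$ are independent of each other and of the noise, and the SOI is not identically zero.

Thus $s(n)=w^Hx(n)$. The vector $w$, the matrix $C$, the anchors and the distributions of the pairs are all unknown. These distributions may depend on $n$ and may be point masses, so arbitrary deterministic signals and trajectories are included. The position may also depend on the signal.

Two distinct anchors with $w^Ha_j=1$ are automatically independent, so (A2) contains CvxCSV. Unlike [1], we require $C$ to be constant in time. Section 5 shows that this requirement cannot simply be dropped.

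### 2.2. Statistical model

Let $\Pi$ and $P$ be the averages over $n$ of the distributions of $(s(n),a(n))$ and of $x(n)$. Then $P$ is the distribution of $x=as+y$, where $(s,a)\sim\Pi$ is independent of $y$. We call $(w,C,\Pi)$ a *model*.

The *motion dimension* $k$ is the real affine dimension of the support of $a$ given $s\ne0$. By (A2),
$$a=a_0+\Delta\lambda\qquad\text{on }\{s\neq0\},$$
where $\lambda\in\mathbb R^k$ is bounded, $\Delta\in\mathbb C^{d\times k}$ has rank $k$, and $w^H\Delta=0$. No affine hyperplane contains $\lambda$ almost surely on $\{s\ne0\}$. On $\{s=0\}$ the position is irrelevant.

Let $C^+$ be the pseudoinverse of $C$, and put $\Omega=\Delta^HC^+\Delta\succ0$. We use the linear coordinates $(s,v,z)$, where
$$s=w^Hx,\qquad v=\Delta^HC^+(x-a_0s),$$
and $z\in\mathbb C^{d-1-k}$ is the whitened residual $x-a_0s-\Delta\Omega^{-1}v$. Given $(s,\lambda)$, the vectors $v\sim\mathcal{CN}(\Omega\lambda s,\Omega)$ and $z\sim\mathcal{CN}(0,I)$ are independent.

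Write $\rho=|s|^2$, $\theta=\arg s$ and $s^*v=u+i\eta$ with $u,\eta\in\mathbb R^k$. The density of $P$ is
$$p=e^{-\|z\|^2-v^H\Omega^{-1}v}F(s,u),\qquad F(s,u)=\int e^{2\lambda^Tu}\,m(s,d\lambda),\qquad m\propto e^{-\rho\lambda^T\Omega\lambda}\,\Pi.\tag{2}$$
The SOI need not have a density, so $F$ is a measure in $s$. Derivatives in $s$ are taken in the sense of distributions.

The conditional mean $\bar\lambda(s,u)=\nabla_uF/(2F)$ is defined for $\Pi$-almost every $s\neq0$ and is bounded. We will repeatedly use the following fact:
$$\text{if } r\in\mathbb R^k\text{ and } r^T\bar\lambda(s,u)\text{ is constant in }(s,u),\text{ then } r=0.\tag{3}$$
Indeed, its derivative in $u$ along $r$ is twice the conditional variance of $r^T\lambda$. Hence $r^T\lambda$ equals that constant almost surely on $\{s\ne0\}$.

### 2.3. Critical and exceptional models

A model is **critical** if $k=1$, $\Pi(s=0)=0$ and, given $(\lambda,\theta)$, the variable $|s|^2$ is exponential with mean
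$$\sigma^2(\lambda)=\frac1{c_0+c_1\lambda-\Omega\lambda^2}\tag{4}$$
for some real $c_0,c_1$. The coefficient of $\lambda^2$ is fixed by the geometry and the noise.

A model is **exceptional** in either of two cases:

- $k=0$ and $s$ is zero-mean circular Gaussian;
- $k=1$ and $s\mid\lambda\sim\mathcal{CN}(0,\sigma^2(\lambda))$, with $\sigma^2$ as in (4).

The second case consists of the critical models whose phase $\theta$ is uniform and independent of $\lambda$.

## 3. Identifiability

### 3.1. Symmetries of the data distribution

Let $\partial_c=\sum_jc_j\,\partial/\partial x_j$ be a Wirtinger derivative, and let $D_X$ be the derivative along the vector field $x\mapsto Xx$. Define
$$\mathcal E=\{c:\ (\partial_c+x^H\xi)p=0\text{ for some }\xi\in\mathbb C^d\},$$
$$\mathfrak g=\{X:\ \operatorname{tr}X=0,\ (D_X+x^HQx)p=0\text{ for some }Q=Q^H\}.$$
Both sets depend only on $P$. The first is a complex vector space and the second a real one. Multiplying $p$ by the exponential of a Hermitian form changes neither set, so we may replace $p$ by $F$.

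If two operators annihilate $p$, so does their commutator. It follows that $\mathfrak g$ is closed under matrix commutators. Similarly, the identity
$$[\partial_c+x^H\xi,\ D_X+x^HQx]=\partial_{Xc}+x^H(Qc-X^H\xi)$$
gives
$$X\mathcal E\subset\mathcal E\qquad\text{for }X\in\mathfrak g.\tag{5}$$

Put $\mathcal Z=\{x:s=0,\ v=0\}$. A traceless $X$ that vanishes on $\mathcal Z$ acts on $(s,v)$ by a traceless matrix
$$\begin{pmatrix}\alpha&\beta^T\\ \gamma&\Gamma\end{pmatrix}.\tag{6}$$
Since $F$ does not depend on $z$, such an $X$ lies in $\mathfrak g$ if and only if
$$(D_X+q)F=0\quad\text{for some Hermitian form }q(s,v).\tag{7}$$

The blending weights are real, so $F$ does not depend on $\eta$. Consequently (7) holds, with $q=0$, for the matrices
$$B_b:(s,v)\mapsto(0,ibs),\qquad b\in\mathbb R^k.$$
Let $\mathcal B$ be the space of these matrices. Each nonzero $B_b$ has rank one and kernel $\{s=0\}$, so it reveals $w$. It remains to find which other symmetries are possible.

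**Lemma 1.** *If $k=0$ and $s$ is zero-mean circular Gaussian, then $\mathcal E=\mathbb C^d$. In every other case $\mathcal E=\mathcal Z$.*

*Proof.* The first claim and the inclusion $\mathcal Z\subset\mathcal E$ follow from (2).

Suppose $(0,c_v,0)\in\mathcal E$. The defining equation, divided by $F$, reads
$$s^*c_v^T\bar\lambda+s^*\xi_s+v^H\xi_v+z^H\xi_z=0.$$
Since $\bar\lambda$ is bounded, $\xi_v$ and $\xi_z$ vanish. Applying (3) to the real and imaginary parts of $c_v$ gives $c_v=0$.

Now suppose $c\in\mathcal E$ has $c_s\ne0$. If $k\ge1$, then (5) puts $(0,ibc_s,0)$ in $\mathcal E$, which we have just excluded. If $k=0$, we obtain $(\partial_s+\xi s^*)F=0$ and its conjugate $(\partial_{s^*}+\xi^*s)F=0$. The commutator of these operators is $\xi^*-\xi$, so $\xi$ is real. Then $e^{\xi|s|^2}F$ is constant, and $s$ is circular Gaussian. ∎

**Lemma 2.** *Let $k\ge1$, and let the traceless matrix (6) satisfy (7).*

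*(i) If $\beta=0$, $\operatorname{rank}\Gamma\le1$ and $X\notin\mathcal B$, then the model is critical and $\alpha$ is real and nonzero.*

*(ii) If $\beta\ne0$, then the model is exceptional.*

*Proof of (i).* On $\{s\ne0\}$ we use the coordinates $(s,u,\eta)$. Every Hermitian form can be written as
$$q=q_0\rho+q_1^Tu+q_2^T\eta+\frac{u^TH_1u+\eta^TH_1\eta+2\eta^TH_2u}{\rho},\tag{8}$$
with real coefficients, $H_1$ symmetric and $H_2$ antisymmetric. Put $A=\alpha^*I+\Gamma=A_1+iA_2$ and $\gamma_1=\operatorname{Re}\gamma$. Then
$$D_Xs=\alpha s,\qquad D_Xu=A_1u-A_2\eta+\gamma_1\rho.$$

*Step 1: $A$ is real.* Equation (7) is polynomial in $\eta$. Its quadratic part gives $H_1=0$, and its linear part gives
$$2A_2^T\bar\lambda=q_2+2H_2u/\rho.$$
The left side is bounded in $u$, so $H_2=0$. By (3), $A_2=0$ and $q_2=0$.

Since $\operatorname{tr}A=k\alpha^*-\alpha$ is real, $\alpha$ is real. Hence $\Gamma$ is a real matrix of rank at most one, and all eigenvalues of $A$ are real.

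*Step 2: $A=0$.* What remains of (7) is
$$2\alpha\rho\,\partial_\rho F+(Au+\gamma_1\rho)^T\nabla_uF+(q_0\rho+q_1^Tu)F=0.$$
The Laplace transform in (2) is injective on distributions with bounded support in $\lambda$. Integration by parts in $\lambda$ therefore gives
$$2\alpha\rho\,\partial_\rho m-\operatorname{div}_\lambda\!\big[(A^T\lambda+q_1/2)\,m\big]+\rho\,(q_0+2\gamma_1^T\lambda)\,m=0.\tag{9}$$
This is a homogeneous transport equation. The support of $m$ is thus invariant, for all positive and negative times, under the flow
$$\dot\rho=2\alpha\rho,\qquad \dot\lambda=-(A^T\lambda+q_1/2).$$
Along an orbit, each component of $\lambda$ is a sum of polynomials times real exponentials. On the support it is also bounded, so it is constant. Hence $A^T\lambda+q_1/2=0$ on the support. No hyperplane contains $\lambda$, so $A=0$ and $q_1=0$.

*Step 3: the distribution of the SOI.* We now have $\Gamma=-\alpha I$, and the zero trace gives $(k-1)\alpha=0$. If $\alpha=0$, then (9) forces $\gamma_1=0$ and $X\in\mathcal B$, contrary to the hypothesis. Therefore $\alpha\neq0$ and $k=1$.

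Solving (9) gives
$$m=e^{-\rho(c_0+c_1\lambda)}\,d\rho\ m_0(d\theta,d\lambda)\qquad\text{on }\{s\ne0\},\tag{10}$$
for some real $c_0,c_1$ and a measure $m_0$. By (2), this is the exponential distribution (4). Its rate is positive almost everywhere because $\Pi$ is finite.

It remains to exclude an atom at $s=0$. Test (7) against $\chi(s/\epsilon)f(v)$, where $\chi$ and $f$ are smooth, compactly supported, and $\chi(0)=1$. As $\epsilon\to0$, the term $D_X[\chi(s/\epsilon)]$ stays bounded and tends to zero pointwise. Also $q(0,v)=0$, since $H_1=H_2=0$. The limit is $\alpha\,\Pi(s=0)\int f=0$, so $\Pi(s=0)=0$.

*Proof of (ii).* Choose a real $b$ with $\beta^Tb\ne0$. The commutator
$$[B_b,X]=\begin{pmatrix}-i\beta^Tb&0\\ i(\alpha I-\Gamma)b&ib\beta^T\end{pmatrix}$$
satisfies the hypotheses of (i). So the model is critical, $k=1$, and $\beta$ is purely imaginary.

By a real affine change of $\lambda$ and a real scaling of $X$, we may take $\Omega=1$, $c_1=0$ and $\beta=i$. By (10), $F=e^{-c_0\rho}G(\theta,u)$. The function $G$ satisfies (7) with another form (8). Computing $D_X\theta$ and $D_Xu$ turns that equation into
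$$\Big(\operatorname{Im}\alpha+\frac u\rho\Big)\partial_\theta G+(2\eta\operatorname{Im}\alpha+\gamma_1\rho)\,\partial_uG+\Big(q_0\rho+q_1u+q_2\eta+H_1\frac{u^2+\eta^2}\rho\Big)G=0.$$
Here $G$ depends on neither $\rho$ nor $\eta$. The coefficient of $\eta^2/\rho$ gives $H_1=0$. The coefficient of $1/\rho$ then gives $u\,\partial_\theta G=0$, and so $\partial_\theta G=0$ by continuity in $u$. Hence $m_0$ is uniform in $\theta$, and the model is exceptional.

For later use, the coefficient of $\eta$ together with (3) also gives $\operatorname{Im}\alpha=0$. ∎

### 3.2. The identifiability condition

**Theorem 1.** *Among all models satisfying (A1)–(A3), the distribution $P$ determines $w$ up to scale if and only if the model is not exceptional. In particular, $w$ is always identifiable when $k\ge2$.*

*For an exceptional model with $k=0$, every nonzero vector is a valid separating vector. For one with $k=1$, normalized to $\Omega=c_0=1$ and $c_1=0$, the valid outputs are exactly the nonzero multiples of $s\cos\phi+iv\sin\phi$, $\phi\in\mathbb R$.*

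*Proof.* Suppose a second model gives the same $P$ and has $w'$ not parallel to $w$. If $\mathcal E=\mathbb C^d$, the first model is exceptional by Lemma 1. Otherwise the two models have the same $\mathcal Z$ and hence the same $k$. Since $\mathcal Z=w^\perp$ when $k=0$, we must have $k\ge1$.

Take a nonzero symmetry $B'_b$ of the second model and write it in the form (6) for the first. It satisfies (7), it is nilpotent of rank one, and it is not in $\mathcal B$. If $\beta$ were zero, Lemma 2(i) would give it a nonzero eigenvalue $\alpha$. So $\beta\ne0$, and the first model is exceptional by Lemma 2(ii).

Moreover, $w'^Hx$ is proportional to $\alpha s+\beta v$. The proof of Lemma 2(ii) shows that $\alpha$ is real and $\beta$ is imaginary, so this output has the stated form.

For the converse, suppose first that $x\sim\mathcal{CN}(0,R)$. Then any $w'\neq0$ is valid, with the constant mixing vector $Rw'/(w'^HRw')$. In the moving exceptional case,
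$$p(x\mid\lambda)\propto\exp\!\big(-|s|^2-|v|^2+2\lambda\operatorname{Re}(s^*v)-\|z\|^2\big).$$
For every $\lambda$, this density is invariant under
$$(s,v)\mapsto(s\cos\phi+iv\sin\phi,\ is\sin\phi+v\cos\phi).$$
Each of these maps therefore produces another valid model. ∎

The last invariance holds separately for each $\lambda$. If every sample is Gaussian with variance (4), even a known schedule does not remove the ambiguity.

## 4. Bounds on ISR

### 4.1. ISR

For an estimate $\widehat w$, define
$$\mathtt{ISR}=\frac{\widehat w^HC\widehat w}{\mathrm E_\Pi|\widehat w^Ha\,s|^2},\qquad \ell(\widehat w,w)=1-\frac{|\widehat w^Hw|^2}{\|\widehat w\|^2\|w\|^2}.$$
Take $w$ and $\widehat w$ of unit norm. Suppose the anchors are bounded, and that $\mathrm E|s|^2$ and the nonzero eigenvalues of $C$ are bounded above and away from zero. The numerator is then comparable to $\ell$. The denominator is bounded above, and it is bounded away from zero when $\ell$ is small.

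Hence the truncated ratio $\min(1,\mathtt{ISR})$ is within constant factors of $\ell$. We state the results for $\ell$, which is defined even when the SOI has no moments. Below, $K$ denotes a constant that may change between lines and may depend on $d$ and on a fixed reference model, but not on $N$.

### 4.2. The estimator

Let $f_\omega(x)=\exp(-\|x\|^2+i\operatorname{Re}\omega^Hx)$. For a distribution $R$ and an operator $L=\partial_c+D_X-x^H\xi-x^HQx$, let $S_R(L)$ be the function
$$\omega\mapsto\int Lf_\omega\,dR.$$
We regard it as an element of $L^2$ with the standard Gaussian weight on $\omega\in\mathbb C^d$. Define the seminorms
$$\mu_R(c)=\min_\xi\|S_R(\partial_c-x^H\xi)\|,\qquad \nu_R(X)=\min_{Q=Q^H}\|S_R(D_X-x^HQx)\|.$$
Both minimizations are linear least-squares problems. By integration by parts and uniqueness of the Fourier transform, the kernel of $\mu_P$ is $\mathcal E$. The kernel of $\nu_P$ among traceless matrices is $\mathfrak g$.

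Let $\widehat P$ be the empirical distribution of the data. Given $k\ge1$, the estimator has two steps, with ties broken measurably.

1. Let $\widehat{\mathcal Z}$ be spanned by the eigenvectors of the Hermitian form $\mu_{\widehat P}^2$ that belong to its $d-1-k$ smallest eigenvalues.
2. Minimize $\nu_{\widehat P}(\widehat b\,\widehat w^H)$ over orthonormal pairs $\widehat b,\widehat w\in\widehat{\mathcal Z}^\perp$, and output $\widehat w$.

For CvxCSV we take $k=1$. The second step is then a search over a compact set of real dimension three, whatever $d$ is.

The map $S_R$ is the $R$-average of a bounded continuous function with values in a Hilbert space. It is therefore weakly continuous in $R$. By independence of the samples and boundedness,
$$\mathrm E\|S_{\widehat P}-S_P\|^2\le K/N,\qquad \|S_R-S_{R'}\|\le K\,\mathrm{TV}(R,R'),\tag{11}$$
where TV is the total variation distance.

Fix a reference model with data distribution $P_0$. Given $s\ne0$, the other coordinates have a positive density. So no nonzero form $x^H\xi$ or $x^HQx$ vanishes $P_0$-almost surely. For $S_R$ near $S_{P_0}$, the minimizing $\xi$ and $Q$ are thus bounded by $K\|c\|$ and $K\|X\|$. For $S_R$ and $S_{R'}$ in this neighborhood, it follows that
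$$|\mu_R(c)-\mu_{R'}(c)|\le K\|S_R-S_{R'}\|\,\|c\|,\qquad|\nu_R(X)-\nu_{R'}(X)|\le K\|S_R-S_{R'}\|\,\|X\|.\tag{12}$$

### 4.3. Upper bounds

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Let the reference model have $k\ge1$ and not be critical, and run the estimator with this $k$. There is a fixed neighborhood of its parameters $(w,a_0,\Delta,C)$, and a fixed weak neighborhood of its distribution of $(s,\lambda)$, on which*
$$\mathrm E\,\ell(\widehat w,w)\le K/N\qquad\text{for every }N.$$

*(b) Let the reference model have motion dimension at most one and not be exceptional, and run the estimator with $k=1$. For all data with at most two anchors,*
$$\mathrm E\,\ell(\widehat w,w)\le K\big(N^{-1/2}+\mathrm{TV}(P,P_0)\big).$$

*Proof of (a).* Let $\mathcal Z$ and $\mathcal B$ refer to the true model. Call a traceless matrix *reduced* if it vanishes on $\mathcal Z$ and has range in $\mathcal Z^\perp$. We identify reduced matrices with their blocks (6).

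Let $\mathcal K$ be the closed cone of reduced matrices with $\operatorname{rank}\Gamma\le1$. It contains all reduced matrices of rank one, and $\mathcal K+\mathcal B=\mathcal K$. We claim that, on a small enough neighborhood,
$$\operatorname{dist}(c,\mathcal Z)\le K\mu_P(c),\qquad\operatorname{dist}(X,\mathcal B)\le K\nu_P(X)\quad\text{for }X\in\mathcal K.\tag{13}$$
The seminorms vanish on $\mathcal Z$ and on $\mathcal B$, respectively. It therefore suffices to consider unit vectors $c\perp\mathcal Z$ and unit matrices $X\in\mathcal K$ with $X\perp\mathcal B$. If (13) failed along models converging to the reference model, a limit point of such $c$ or $X$ would contradict Lemma 1 or Lemma 2. This proves the claim.

Put $\delta=\|S_{\widehat P}-S_P\|$, and suppose first that $\delta$ is small. By (12), $\mu_{\widehat P}\le K\delta$ on the unit sphere of $\mathcal Z$. By the min-max principle, the same bound holds on the unit sphere of $\widehat{\mathcal Z}$. Then (12) and (13) give a unitary $V$ with $V\mathcal Z=\widehat{\mathcal Z}$ and $\|V-I\|\le K\delta$.

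For a unit $B\in\mathcal B$, the matrix $VBV^H$ is a candidate in step 2. Hence $\nu_{\widehat P}(\widehat b\,\widehat w^H)\le K\delta$. The matrix $X=V^H\widehat b\,\widehat w^HV$ lies in $\mathcal K$ and satisfies $\nu_P(X)\le K\delta$. By (13), it is within $K\delta$ of $\mathcal B$.

Every element of $\mathcal B$ vanishes on $w^\perp$, so $\ell(\widehat w,w)\le K\delta^2$. This inequality is trivial when $\delta$ is not small, because $\ell\le1$. Taking expectations and using (11) proves (a).

*Proof of (b).* Let $w_0$, of unit norm, and $\mathcal Z_0$ belong to the reference model. Consider a triple $(\mathcal F,b,w')$, where $\dim\mathcal F=d-2$ and $b,w'$ is an orthonormal basis of $\mathcal F^\perp$. Call it *$\epsilon$-admissible* if $\mu_{P_0}\le\epsilon$ on the unit sphere of $\mathcal F$ and $\nu_{P_0}(bw'^H)\le\epsilon$. We claim that then
$$\ell(w',w_0)\le K\epsilon.\tag{14}$$

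It suffices to treat small $\epsilon$. By Lemma 1, after a rotation of size $K\epsilon$ we may assume $\mathcal F\subset\mathcal Z_0\subset w_0^\perp$. Then $w_0$ lies in the span of $b$ and $w'$, and $|w_0^Hb|^2=\ell(w',w_0)$. The linear map $\Lambda(X)=w_0^HX(I-w_0w_0^H)$ therefore satisfies
$$\|\Lambda(bw'^H)\|=\ell(w',w_0).$$

If the reference source is at rest, $\Lambda$ vanishes on $\mathfrak g$ by (5) and Lemma 1. If it moves, then $\mathcal F=\mathcal Z_0$, the matrix $bw'^H$ is reduced, and $\Lambda$ vanishes on the reduced elements of $\mathfrak g$ by Lemma 2(ii). In both cases $\|\Lambda\|\le K\nu_{P_0}$ on a fixed finite-dimensional space containing $bw'^H$. This proves (14).

Every $(d-2)$-dimensional subspace of $\mathcal Z_0$ extends to a $0$-admissible triple whose last vector is $w_0$. For a moving source, use $\mathcal B$. For a resting source, any orthonormal completion works by (7). The comparison argument in (a) now shows that the estimator's triple is $K\|S_{\widehat P}-S_{P_0}\|$-admissible.

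Likewise, the true model supplies a triple with last vector $w/\|w\|$ on which $\mu_P$ and $\nu_P$ vanish. By (12), that triple is $K\|S_P-S_{P_0}\|$-admissible. Apply (14) to both triples. The triangle inequality for $\sqrt\ell$ and (11) complete the proof. ∎

The neighborhood in (a) does not shrink with $N$. In particular, (a) covers any deterministic signal and two-anchor schedule whose empirical distribution converges weakly to a moving, non-critical limit. No rate of convergence is required.

### 4.4. Lower bounds

We use Le Cam's two-point argument [12]. Suppose two distributions of the whole record have separating vectors $w,w'$ and total variation distance at most $1/2$. Since $\ell(\widehat w,w)+\ell(\widehat w,w')\ge\ell(w,w')/2$, every estimator satisfies
$$\mathrm E\,\ell\ge\ell(w,w')/8\tag{15}$$
under at least one of them.

The order in Theorem 2(a) cannot be improved in general. For a block-wise Gaussian SOI with a deterministic schedule, multiply the data by $I+\epsilon Y$, where $Y^Hw$ is not parallel to $w$. The Kullback-Leibler divergence is $O(N\epsilon^2)$, while $\ell(w,w')$ has order $\epsilon^2$. So (15) gives a lower bound of order $N^{-1}$.

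At rest, the lower bound is much larger. Take $a=w=e_1$ and $C=\operatorname{diag}(0,I_{d-1})$, with a fixed number $T$ of equal blocks. On block $t$, let the SOI have a circular density $f_t(|s|^2)$. Call the SOI *regular* if $\mathrm E|s|^8<\infty$ and each $\log f_t$ has bounded first and second derivatives on $[0,\infty)$. Gaussian densities and their finite scale mixtures are regular.

**Theorem 3.** *Consider a regular SOI at rest, with time-averaged data distribution $P_0$, and fix $r>0$. There is $c>0$ such that, for every $N$, some two-anchor model has the same source densities, satisfies $\mathrm{TV}(P,P_0)\le rN^{-1/2}$, and forces*
$$\mathrm E\,\ell\ge cN^{-1/2}$$
*for every estimator under at least one of the two models. If $P_0$ is not Gaussian, the minimax risk over all two-anchor models with $\mathrm{TV}(P,P_0)\le rN^{-1/2}$ therefore has order exactly $N^{-1/2}$.*

*If the SOI is Gaussian on each block, the second model has a deterministic schedule that is constant on blocks.*

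*Proof.* For a sample in block $t$, put $\psi=-(\log f_t)'(|s|^2)$. With $y_2,\dots,y_d$ independent standard circular Gaussian, define
$$x_2=\epsilon\psi s+y_2,\qquad x_1=s-\epsilon x_2,\qquad x_j=y_j\quad(j\ge3).$$
This is model (1) with stationary noise and
$$w'=(1,\epsilon,0,\dots,0)^T,\qquad a=(1-\epsilon^2\psi,\ \epsilon\psi,\ 0,\dots,0)^T.$$
Since $\psi$ is bounded, $a$ stays on a segment. In general its position depends on $|s|$, as (A3) allows. For a Gaussian block, $\psi=\sigma_t^{-2}$ is deterministic.

Let $p_\epsilon$ be the density of one sample. The transformation has unit Jacobian. With $s=x_1+\epsilon x_2$,
$$\log\frac{p_\epsilon}{p_0}=\log f_t(|s|^2)-\log f_t(|x_1|^2)+2\epsilon\psi\operatorname{Re}(s^*x_2)-\epsilon^2\psi^2|s|^2.$$
Also $|x_1|^2-|s|^2=-2\epsilon\operatorname{Re}(s^*x_2)+\epsilon^2|x_2|^2$. Expanding $\log f_t$ at $|s|^2$ cancels the terms of first order in $\epsilon$:
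$$\log\frac{p_\epsilon}{p_0}=\epsilon^2\psi\big(|x_2|^2-\psi|s|^2\big)+R_2,\qquad|R_2|\le K\big(|x_1|^2-|s|^2\big)^2.\tag{16}$$

For $\epsilon\le1$, the log-ratio is at most $K\epsilon^2(1+\|x\|^4)$ in modulus. Hence
$$\int(\sqrt{p_\epsilon}-\sqrt{p_0})^2\le\frac14\int(p_\epsilon+p_0)\log^2\frac{p_\epsilon}{p_0}\le K\epsilon^4.$$
The squared Hellinger distance is subadditive over independent samples. The total variation distance is thus at most $K\epsilon^2\sqrt N$ for the whole record, and at most $K\epsilon^2$ for the averaged distributions.

Take $\epsilon^2$ to be a small multiple of $N^{-1/2}$, and apply (15) with $\ell(w,w')=\epsilon^2/(1+\epsilon^2)$. The matching upper bound is Theorem 2(b). ∎

## 5. Evaluation in specific scenarios

**Non-stationary Gaussian SOI at rest.** The CRIB of [1] is computed at $a_t=e_1$. It is finite and of order $N^{-1}$ for the increasing variance profiles examined there. In this case $R_2=0$ in (16), and the divergence between our two records is exactly $N\epsilon^4\langle\sigma_t^{-4}\rangle_t$, where $\langle\cdot\rangle_t$ is the block average. Set it to $1/2$. Pinsker's inequality and (15) then show that every estimator has
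$$\mathrm E\,\ell\ \ge\ \frac1{8\big(1+\sqrt{2N\langle\sigma_t^{-4}\rangle_t}\big)}$$
under one of the two models. The competing schedule is
$$\lambda_t=\frac{\sigma_t^{-2}-\sigma_T^{-2}}{\sigma_1^{-2}-\sigma_T^{-2}},$$
which decreases from one to zero. So the loss of rate persists even if the blocks and the source variances are known and the motion is known to be monotone. The receiver cannot distinguish a small error in the beamformer from a small motion that follows the inverse source power.

**Stationary Gaussian SOI in motion.** Here the formula of [1] is infinite. However, (4) takes any given value at no more than two positions. If the SOI visits at least three positions, Theorem 2(a) gives the order $N^{-1}$ without knowledge of the schedule. If it visits exactly two, the model is exceptional.

**Bounded signals and signals with pauses.** A bounded SOI is never critical or exceptional, and neither is one with $\Pi(s=0)>0$. Such sources are identifiable for every trajectory allowed by (A2).

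**Non-stationary background.** Consider a resting Gaussian SOI with block covariances $R_t=\sigma_t^2aa^H+C$. Take any $w'$ with $w'^Ha\ne0$ and $Cw'\ne0$. The vector $a'_t=R_tw'/(w'^HR_tw')$ is a convex combination of the two fixed vectors
$$\frac a{w'^Ha}\qquad\text{and}\qquad\frac{Cw'}{w'^HCw'}.$$
The residual $x-a_t'w'^Hx$ is Gaussian and independent of $w'^Hx$. If the schedule is unknown and the noise covariance may change between blocks, almost every beamformer is therefore a valid solution.

**Dependent anchors.** Let $d=2$, and let $\zeta$ range over a triangle in the open unit disc. Given $\zeta$, let $x$ have density proportional to
$$\exp\!\big(-|x_1|^2-|x_2|^2+2\operatorname{Re}(x_2^*\zeta x_1)\big).$$
Then $x_1$ is a valid SOI with mixing vector $(1,\zeta)^T$, and $x_2$ is one with $(\zeta^*,1)^T$. Both have stationary noise. So with three anchors and two sensors, non-collinear motion no longer guarantees identifiability.

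## 6. Conclusion

In a stationary circular Gaussian background, the blending structure identifies the separating vector without a schedule or a source model, apart from the two Gaussian families of Theorem 1. For a moving, non-critical source, ignorance of the schedule leaves the order $N^{-1}$ attainable. For a regular, identifiable source at rest, the local minimax order with two anchors is $N^{-1/2}$. The $N^{-1}$ scaling that [1] obtains at that point thus depends on information about the schedule.

We have not determined the optimal constants or their dependence on $d$. For critical models with a non-uniform phase, we have proved identifiability and the upper bound of Theorem 2(b), but no matching lower bound. Full-rank and non-Gaussian backgrounds also remain open.

## References

[1] J. Čmejla, Z. Koldovský, V. Kautský, and T. Adali, "Dynamic independent component extraction with blending mixing vector: Lower bound on mean interference-to-signal ratio," in *Proc. ICASSP*, 2023. arXiv:2212.01178.

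[2] Z. Koldovský, V. Kautský, P. Tichavský, J. Čmejla, and J. Málek, "Dynamic independent component/vector analysis: Time-variant linear mixtures separable by time-invariant beamformers," *IEEE Trans. Signal Processing*, vol. 69, pp. 2158–2173, 2021.

[3] V. Kautský, Z. Koldovský, P. Tichavský, and V. Zarzoso, "Cramér-Rao bounds for complex-valued independent component extraction: Determined and piecewise determined mixing models," *IEEE Trans. Signal Processing*, vol. 68, pp. 5230–5243, 2020.

[4] V. Kautský, Z. Koldovský, and T. Adali, "Double nonstationarity: Blind extraction of independent nonstationary vector/component from nonstationary mixtures—Performance analysis," *IEEE Trans. Signal Processing*, 2024. doi:10.1109/TSP.2024.3407162.

[5] A. Yeredor, "TV-SOBI: An expansion of SOBI for linearly time-varying mixtures," in *Proc. ICA*, 2003.

[6] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Machine Learning Research*, vol. 7, 2006.

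[7] L. A. Stefanski and R. J. Carroll, "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, vol. 74, 1987.

[8] A. Barp, F.-X. Briol, A. Duncan, M. Girolami, and L. Mackey, "Minimum Stein discrepancy estimators," in *Proc. NeurIPS*, 2019.

[9] T. Ogawa and H. Matsumoto, "Identifiability in blind source separation through stabilizer shrinkage: Unifying non-Gaussianity and observation diversity," 2026. arXiv:2603.16352.

[10] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, vol. 6, 2000.

[11] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Annals of Statistics*, vol. 50, 2022. arXiv:2006.14226.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
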